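# A Sharp Growth Threshold for Excitation and Closed-Loop Identification of Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a linearly parametrised closed-loop stochastic system can grow before visits to an exciting region stop being informative. Suppose there are $d$ basis functions, each visit excites every direction with probability $p$, and the regressors of the first $k$ visits have energy $O(\beta(k))$. We prove that the smallest eigenvalue of the Gramian after $k$ visits is, in the worst case, of exact order
$$1+\sum_{i\le k}\Big(\frac{\ln\beta(i)}{i}\Big)^{2}\beta(i)^{-(d-1)/(pi)} .$$
Excitation therefore survives every exponential growth rate and breaks down near $\beta(k)=(k!)^{p/(d-1)}$. If the series diverges, least squares is consistent for almost every parameter under Gaussian noise. If, in addition, the exploratory input supplies the excitation, a new estimator is consistent for every parameter and every noise law of finite variance, at the optimal rate. If the series converges, there is a system for which no estimator is consistent.

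## 1 Introduction

A trajectory reveals the parameters of a dynamical system only if its regressors explore every direction. The usual measure of this is the smallest eigenvalue of the Gramian $G(t)$. Least squares is consistent when $\lambda_{\min}(G(t))$ outgrows $\ln\lambda_{\max}(G(t))$ [2]. Under Gaussian noise, $\lambda_{\min}(G(t))\to\infty$ suffices for almost every parameter [9,10]. Linear growth of $\lambda_{\min}(G(t))$ is called *persistent excitation* (PE).

Non-asymptotic proofs of PE usually start from a small-ball condition, which says that each fixed direction is excited with probability $p$. A covering argument then handles all directions together [4,5]; see [6,7] for recent applications. Siriya, Zhu, Nešić and Pu [1] introduced *regional excitation*, a small-ball condition that is required only on part of the state space. They proved PE while the trajectory stays in that part, assuming sub-exponential growth.

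The covering argument needs a number of informative samples of order $(d/p)\ln\lambda_{\max}(G(t))$. It gives nothing once the exponential growth rate exceeds a constant multiple of $p/d$. It also gives nothing for a polynomially growing system that visits the exciting region $o(\ln t)$ times. Two cases are known in which growth is harmless. Scalar linear autoregressions satisfy PE even when explosive [3]. For a class of nonlinear autoregressions, $\lambda_{\min}(G(t))$ grows at least linearly in the number of visits to a *bounded* set [8].

This leaves open whether regional excitation needs a growth assumption at all, and if so, which one. We answer both questions. Our contributions are the following.

Firstly, we bound $\lambda_{\min}(G(t))$ from below at any growth rate. The bound is non-asymptotic and uniform in time, and it counts all visits to the exciting region, including those after the first exit. The proof uses no covering. It follows a single least informative direction and perturbs it randomly.

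Secondly, we derive identification guarantees whenever the resulting series diverges. For least squares, they hold at almost every parameter. For directions excited by the exploratory input, we construct an estimator whose guarantees hold at every parameter.

Thirdly, we show that the bound is attained up to constants for every $d\ge2$, $p$ and growth envelope, including its squared logarithm. The resulting criterion resembles Carleman's condition for quasi-analyticity [16]. It is also informative under the assumptions of [1]: if $\lambda_{\max}(G(t))=O(t^b)$, the critical number of visits is $\frac{(d-1)b}{p}\frac{\ln t}{\ln\ln t}$.

Sec. 2 describes the setting, and Sec. 3 states the results. Sec. 4 gives two examples, Sec. 5 contains the proofs, and Sec. 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $a_+=\max(a,0)$.

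## 2 Problem Setup

Consider the closed-loop system
$$
\begin{aligned}
X(t+1)&=f(X(t),U(t))+L\big(\theta_*^\top Z(t+1)+W(t+1)\big),\\
Z(t+1)&=\psi(X(t),U(t)),\qquad U(t)=\alpha\big(X(t),S(t),\hat\theta(t-1)\big),
\end{aligned}
$$
with $X(0)=x_0$. The parameter $\theta_*\in\mathbb R^{d\times m}$ is unknown, and $d\ge2$. The maps $f,\psi,\alpha$ are known and Borel, and $L\in\mathbb R^{n\times m}$ is known and has full column rank. The map $f$ takes values in a state space $\mathbb X\subseteq\mathbb R^n$ that is invariant under translation by the range of $L$. This is the model of [1], with $L$ recording which coordinates are uncertain.

The output $Y(t)=\theta_*^\top Z(t)+W(t)$ can be computed from the data. For $\gamma>0$, the Gramian and the regularised least-squares (RLS) estimate are
$$G(t)=\gamma I+\sum_{i=1}^tZ(i)Z(i)^\top,\qquad \hat\theta(t)=G(t)^{-1}\sum_{i=1}^tZ(i)Y(i)^\top ,$$
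and $\hat\theta(-1)=\hat\theta(0)$ is deterministic. The following assumption holds throughout.

**Assumption 1.** The process noise $\{W(t)\}$ and the observed exploratory inputs $\{S(t)\}$ are independent i.i.d. sequences, with $\mathbb EW(t)=0$ and $\mathbb E|W(t)|^2=\sigma^2<\infty$.

Fix $c>0$, $p\in(0,1)$ and a Borel set $\mathcal X\subseteq\mathbb X$. Let $W,S$ be independent copies of the noise and the exploratory input.

**Definition 1 (Regional excitation [1]).** The system is *regionally excited* if, for all $x\in\mathcal X$, all $\vartheta$ and all unit vectors $\zeta$,
$$\mathbb P\big(|\zeta^\top\psi(x+LW,\alpha(x+LW,S,\vartheta))|^2\ge c\big)\ge p .$$
It is *globally excited* if this holds with $\mathcal X=\mathbb X$. A time $t\ge2$ is a *visit* if the predicted state $X(t-1)-LW(t-1)$ lies in $\mathcal X$.

For one result we use a variant in which only the exploratory input is random.

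**Definition 2 (Input excitation).** The system is *input excited* in the direction of a unit vector $v$ if, for all $x\in\mathcal X$, all $\vartheta$ and all $\zeta\in\mathbb R^d$,
$$\mathbb P\big(|\zeta^\top\psi(x,\alpha(x,S,\vartheta))|^2\ge c\,|\zeta^\top v|^2\big)\ge p .$$
In this case, a time $t\ge1$ is a *visit* if $X(t-1)\in\mathcal X$.

Let $T_1<T_2<\cdots$ be the visits, with $T_k=\infty$ if there are fewer than $k$. Let $N(t)$ be the number of visits up to time $t$. We measure growth along the visits.

**Definition 3 (Growth envelope).** A *growth envelope* is a sequence $\beta$ with $\beta(0)=1$ such that $\beta(k)^{1/k}$, $k\ge1$, is non-decreasing and at least $2$. Given an envelope, set
$$K_k:=\max_{0\le i\le k}\frac{1+c^{-1}\sum_{l\le i}|Z(T_l)|^2}{\beta(i)},\qquad
\Lambda(k):=\sum_{i=1}^k\Big(\frac{\ln\beta(i)}{i}\Big)^2\beta(i)^{-\frac{d-1}{pi}} .$$

The random variable $K_k\ge1$ measures how far the regressors exceed the envelope. We write $\mathcal E:=\{N(\infty)=\infty,\ K_\infty<\infty\}$ for the event that there are infinitely many visits and the envelope holds up to a constant factor.

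## 3 Main Results

Sec. 3.1 bounds the Gramian, Sec. 3.2 treats estimation, and Sec. 3.3 establishes sharpness. Throughout, $q:=e^{-16/p}/8$.

### 3.1 Excitation under Arbitrary Growth

**Theorem 1 (Gramian lower bound).** Suppose the system is regionally excited, and let $\beta$ be any growth envelope. For every $\theta_*$, $x_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\lambda_{\min}(G(t))\ \ge\ \gamma+c\Big(q\,\Lambda(N(t))-\ln\frac{4K_{N(t)}}{\delta}\Big)\qquad\text{for all }t .$$
In particular, if $\Lambda(\infty)=\infty$, then $\lambda_{\min}(G(t))\to\infty$ almost surely on $\mathcal E$.

Typical cases are listed below, with $\ell_*:=p/(d-1)$.

| Envelope $\beta(k)$ | Order of $\Lambda(k)$ |
|---|---|
| $M^k$, any $M\ge2$ | $k$ |
| $2^kk^{a\ell_*k}$, $0<a<1$ | $k^{1-a}\ln^2k$ |
| $2^kk^{\ell_*k}$ | $\ln^3k$ |
| $2^k\big(k\ln^b(ek)\big)^{\ell_*k}$, $b\ge0$ | unbounded exactly when $b\le3$ |

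**Remark 1.** We have not optimised $q$. Where the PE bound of [1] applies, its slope $cp/4$ is better. The purpose of Thm. 1 is to determine the dependence on growth.

### 3.2 Identification below the Threshold

Combining Thm. 1 with the Bayesian argument of Sternby [9] gives the following.

**Corollary 1 (Consistency of RLS).** Suppose the system is regionally excited, $W(t)\sim\mathcal N(0,\sigma_w^2I)$ with $\sigma_w>0$, and $\Lambda(\infty)=\infty$. Then, for Lebesgue-almost every $\theta_*$, $\hat\theta(t)\to\theta_*$ almost surely on $\mathcal E$.

Exceptional parameters do occur. Least squares is inconsistent for the globally excited planar system $X(t+1)=2X(t)+W(t+1)$ [11,12]. Under input excitation, a different estimator has no exceptional parameters.

Suppose the system is input excited in direction $v$. The aim is to estimate $\theta_*^\top v$. Define the deterministic weights
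$$h_k:=\frac{(d-1)\ln\beta(k)}{pk},\quad A_k:=\frac{h_k}2+\frac8p,\quad \tau_k:=A_ke^{-A_k},\quad Q_k:=\sum_{i\le k}\tau_i^2. \tag{1}$$
Set $z_k:=Z(T_k)/\sqrt c$ and $y_k:=Y(T_k)/\sqrt c$, and let
$$H_k:=I+\sum_{i\le k}z_iz_i^\top,\quad J_k:=\frac1{v^\top H_k^{-1}v},\quad \kappa_k(z):=\sqrt{1+z^\top H_{k-1}^{-1}z}. \tag{2}$$
The least-squares estimate from the visits and its normalised prediction error are
$$\check\theta_k:=H_k^{-1}\sum_{i\le k}z_iy_i^\top,\qquad e_k:=\frac{y_k-\check\theta_{k-1}^\top z_k}{\kappa_k(z_k)} .$$

Let $\nu_k$ be the law of $z_k$ given the data available before $S(T_k-1)$ is drawn. It is known whenever the law of $S$ is known. Put
$$\rho_k:=\inf_{\zeta^\top v=1}\int\frac{|\zeta^\top z|}{\kappa_k(z)}\,d\nu_k,\qquad g_k(z):=\tanh\frac{\eta_k^\top z}{\kappa_k(z)},$$
where $\eta_k$ is the least-norm minimiser of the convex function
$$\Phi_k(\eta):=\int\ln\cosh\frac{\eta^\top z}{\kappa_k(z)}\,d\nu_k-\frac{\rho_k}2\,\eta^\top v .$$

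The estimate $\tilde a_k$ after $k$ visits is defined in two cases. If $J_i>iQ_k$ for some $1\le i\le k$, take the first such $i$ and set $\tilde a_k:=\check\theta_i^\top v$. Otherwise, set
$$\tilde a_k:=\frac{\sum_{i\le k}\tau_i\big(\rho_i\check\theta_{i-1}^\top v+2g_i(z_i)e_i\big)}{\sum_{i\le k}\tau_i\rho_i}. \tag{3}$$

**Theorem 2 (Error bound under input excitation).** Suppose the system is input excited in direction $v$, and let $R^2:=|\theta_*|_F^2+\sigma^2/c$. For every $\theta_*$, $k\ge1$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If $T_k<\infty$ and $q\Lambda(k)\ge\ln(3K_k/\delta)$, then
$$|\tilde a_k-\theta_*^\top v|\le\frac{5R}{\sqrt{\delta\,q\,\Lambda(k)}} .$$
If $\Lambda(\infty)=\infty$, then $\tilde a_k\to\theta_*^\top v$ almost surely on $\mathcal E$.

If all coordinate directions are input excited, this identifies the whole of $\theta_*$. The estimator does not use the law of the process noise.

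**Remark 2.** Correcting a pilot estimate by means of a known randomisation is the idea of augmented inverse propensity weighting [13]. It has been applied to adaptively collected data in [14,15]. Here the bounded instrument $g_k$ and the weights $\tau_k$ are chosen to tolerate explosive regressors.

### 3.3 Sharpness

**Theorem 3 (Matching systems).** Fix $d,p,c$, an envelope $\beta$, and integers $2\le T_1<T_2<\cdots$. There is a system with $m=1$, standard Gaussian noise, bounded controls and polynomially bounded basis functions, which is regionally excited and input excited in every direction, and whose visits are exactly the $T_k$. It has the following properties.

1. For all $\theta_*$ and $\delta\in(0,1)$, $\mathbb P(K_\infty\le C_\delta)\ge1-\delta$, where $C_\delta$ depends only on $d,p,\delta$.
2. For all $\theta_*$ and $t$, $\lambda_{\min}(G(t))\le\gamma+Cc\,(1+\Lambda(N(t)))$, where $C$ depends only on $d,p$.
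3. If $\theta_*\sim\mathcal N(0,I)$, then every estimator $\tilde\theta(t)$ based on the data up to time $t$ satisfies
$$\mathbb P\big(|\tilde\theta(t)-\theta_*|\le r\big)\le r\sqrt{1+Cc\,(1+\Lambda(N(t)))}\qquad\text{for all }r>0 .$$

If $\Lambda(\infty)<\infty$, then the set of parameters at which a given estimator is consistent in probability has Lebesgue measure zero.

Thus $\Lambda(\infty)=\infty$ is necessary and sufficient for each of the convergence statements in Thm. 1, Cor. 1 and Thm. 2 to hold over its class of systems. The orders $\Lambda(k)$ and $\Lambda(k)^{-1/2}$ cannot be improved.

The threshold also matters for slowly growing systems, because a system can grow a great deal between rare visits.

**Corollary 2 (Critical number of visits).** Let $b>0$ and $a_*:=(d-1)b/p$.

1. For a regionally excited system, $\lambda_{\min}(G(t))\to\infty$ almost surely on the event that
$$\lambda_{\max}(G(t))=O(t^b)\quad\text{and}\quad\liminf_{t\to\infty}\frac{N(t)\ln\ln t}{\ln t}>a_* .$$
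2. For each $a\in(0,a_*)$, there is a regionally excited system with $\lambda_{\max}(G(t))=O(t^b)$ almost surely and $N(t)\sim a\ln t/\ln\ln t$, for which $\lambda_{\min}(G(t))$ is bounded and no estimator is consistent. It satisfies the noise, control, basis-function and polynomial input-to-state growth assumptions of [1].

## 4 Examples

The first example applies the results to exponentially unstable systems. The second shows that the factorial threshold already appears in a simple recursion.

### 4.1 Example 1: Systems of Linear Growth

Suppose $|f|+|\psi|\le C_0(1+|x|+|u|)$, $|\alpha|\le C_0(1+|x|)$ and $\mathcal X=\mathbb X$. Iterating the dynamics gives $\sum_{t\le k+1}\mathbb E|Z(t)|^2\le C_1M^k$ for some $C_1$ and $M\ge1$. For $\beta(k)=(2M)^k$, bounding the maximum in $K_\infty$ by a sum gives $\mathbb EK_\infty<\infty$. Moreover, $\Lambda(k)$ is proportional to $k$. By Thm. 1, *every globally excited system of linear growth satisfies PE*, however unstable it is.

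For Thm. 2, consider
$$X(t+1)=F\varphi(X(t))+BU(t)+W(t+1),\qquad U(t)=\alpha_0(X(t),\hat\theta(t-1))+S(t).$$
Here $F$ and $B$ are unknown, $\varphi$ and $\alpha_0$ obey the growth bounds above, and the entries of $S(t)$ are independent and uniform on $[-1,1]$. Def. 2 holds for each input coordinate of $\psi=(\varphi(x),u)$, with $c=1/4$ and $p=1/2$. Hence $B$ can be estimated at rate $t^{-1/2}$ for every pair $(F,B)$.

### 4.2 Example 2: A Planar System with Increasing Gain

Let $a>0$, and consider
$$X(t+1)=(t+2)^aX(t)+W(t+1),\qquad X(0)=0,\qquad W(t)\sim\mathcal N(0,I_2).$$
After a clock is added to the state, this is our model with $\psi(x)=x$ and $\theta_*=0$. It is globally excited for every $p<1$, with $c$ depending on $p$.

Put $P_t=((t+1)!)^a$. Then $X(t)/P_t$ converges almost surely to $\Xi=\sum_{i\ge1}W(i)/P_i$, so $K_\infty<\infty$ for $\beta(k)=2^kk^{2ak}$. A unit vector $\zeta$ orthogonal to $\Xi$ satisfies
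$$|\zeta^\top X(t)|\le\Big|\sum_{i>t}W(i)P_t/P_i\Big|,$$
and the right-hand side has mean square $O((t+2)^{-2a})$.

For $a>1/2$, the smallest eigenvalue is therefore bounded almost surely, despite global excitation. For $a<1/2$, we obtain $\mathbb E\lambda_{\min}(G(t))=O(t^{1-2a})$. In that case Thm. 1 gives a lower bound of order $t^{1-2a/p}$ for every $p\in(2a,1)$, so it recovers the correct exponent. Every fixed direction is excited, but $\zeta$ depends on future noise and is not.

## 5 Proofs

Secs. 5.1–5.3 prove the results of Secs. 3.1–3.3, respectively.

### 5.1 Proofs for Excitation under Arbitrary Growth

We use (1) and (2) under both notions of excitation, and abbreviate $\kappa_i:=\kappa_i(z_i)$ and $w_i:=\tau_i^2$. The sequence $A_i\ge8$ is non-decreasing, so $w_i\le1$ is non-increasing. Since $A_i\ge h_i/2$ and $(d-1)^2/(4p^2)\ge d/8$,
$$Q_k\ge dq\,\Lambda(k). \tag{4}$$

Under Def. 1, let $\mathcal F_{k-1}$ be generated by $W$ and $S$ up to the stopping time $T_k-2$, and let $v$ be any unit vector. Under Def. 2, let $\mathcal F_{k-1}$ be generated by $W$ up to $T_k-1$ and $S$ up to $T_k-2$. In both cases $z_k$ is $\mathcal F_k$-measurable, and its conditional law $\nu_k$ given $\mathcal F_{k-1}$ satisfies
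$$\nu_k\big(|\zeta^\top z|\ge|\zeta^\top v|\big)\ge p\qquad\text{for all }\zeta\in\mathbb R^d. \tag{5}$$
If the visits end, we continue the sequence with independent Gaussian regressors satisfying (5) and fresh copies of the noise. This affects no statement about actual visits. We write $\mathbb E_{k-1}$ for conditional expectation given $\mathcal F_{k-1}$.

We need three lemmas, which are proved in Sec. 5.1.1. The first is the main step. It says that a sample must either be informative in a given direction or substantially increase the determinant.

**Lemma 1 (Information or growth).** Let $\nu$ satisfy (5), let $H\succeq I$, and put $\kappa(z)=\sqrt{1+z^\top H^{-1}z}$. Let $A\ge8$ and $\tau=Ae^{-A}$. Whenever $\zeta^\top v=1$,
$$\int\min\Big\{A,\ \ln\kappa(z)+\frac{2|\zeta^\top z|}{\tau\kappa(z)}\Big\}\,d\nu\ \ge\ pA-3 .$$

**Lemma 2 (Weighted growth bound).** Let $a,b\ge0$, and suppose $\sum_{l\le i}V_l\le i(ph_i/2+a)+b$ for $1\le i\le k$. Then
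$$\sum_{i\le k}w_iV_i\le\frac p2\sum_{i\le k}w_ih_i+(1+a)Q_k+b .$$

**Lemma 3 (Concentration).** Let $\xi_i\in[0,A_i]$ be $\mathcal F_i$-measurable. With probability at least $1-\delta$, for all $k$,
$$\sum_{i\le k}w_i\,\mathbb E_{i-1}\xi_i\le\sum_{i\le k}w_i\xi_i+\frac{Q_k}8+\ln\frac1\delta .$$

**Proof of Thm. 1.** Fix a unit vector $v$, and put
$$\zeta_i:=J_{i-1}H_{i-1}^{-1}v,\qquad r_i:=\frac{|\zeta_i^\top z_i|}{\tau_i\kappa_i} .$$
The vector $\zeta_i$ is $\mathcal F_{i-1}$-measurable and satisfies $\zeta_i^\top v=1$. The Sherman–Morrison formula gives $J_{i-1}^{-1}-J_i^{-1}=w_ir_i^2/J_{i-1}^2$. Hence $J_i-J_{i-1}\ge w_ir_i^2$. Since $J_0=1$,
$$\sum_{i\le k}w_ir_i^2\le J_k-1. \tag{6}$$

Next, $\det H_i=\prod_{l\le i}\kappa_l^2$. By the Schur complement formula, $\det H_i$ also equals $J_i$ times the determinant of the compression of $H_i$ to $v^\perp$. For $i\le k$, we have $\lambda_{\max}(H_i)\le K_k\beta(i)$, and therefore
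$$\sum_{l\le i}\ln\kappa_l\le\frac{iph_i}2+\frac{d-1}2\ln K_k+\frac12\ln J_i. \tag{7}$$

Let $\xi_i:=\min\{A_i,\ln\kappa_i+2r_i\}$. Lem. 1 gives $\mathbb E_{i-1}\xi_i\ge ph_i/2+5$, while $\xi_i\le\ln\kappa_i+1+r_i^2$. By Lem. 3 and (6), with probability at least $1-\delta/d$, for all $k$,
$$\frac p2\sum_{i\le k}w_ih_i+5Q_k\le\sum_{i\le k}w_i\ln\kappa_i+\frac98Q_k+J_k-1+\ln\frac d\delta .$$
Apply Lem. 2 to (7), with $a=0$ and $\ln J_i\le J_k-1$. The terms containing $h_i$ cancel, leaving
$$\frac{23}8Q_k\le\frac32(J_k-1)+\frac{d-1}2\ln K_k+\ln\frac d\delta .$$
In particular, $J_k\ge Q_k-d\ln K_k-\ln(d/\delta)$.

Take a union bound over the $d$ coordinate vectors $v$. Using $\lambda_{\min}(H_k)\ge1/\operatorname{tr}H_k^{-1}$ and (4), we obtain
$$\lambda_{\min}(H_k)\ge q\Lambda(k)-\ln K_k-\frac1d\ln\frac d\delta .$$
The stated bound follows from $G(t)\succeq\gamma I+c(H_{N(t)}-I)$ and $1+(\ln d)/d\le\ln4$. The almost sure statement follows because $\delta$ is arbitrary. ∎

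#### 5.1.1 Proofs of Supporting Results

**Proof of Lem. 1.** Let $\mathsf C$ be a standard Cauchy variable, so that $\mathbb P(|\mathsf C|\ge x)\le2/(\pi x)$. Let $(\eta_0,\eta)\in\mathbb R^{1+d}$ be a standard Gaussian vector divided by an independent standard Gaussian scalar. Its inner product with any fixed vector $u$ has the law of $|u|\mathsf C$.

Set $\zeta':=\zeta+\tau H^{-1/2}\eta$. For fixed $z$, define
$$\phi(z):=\mathbb P\big(|\zeta'^\top z+\tau\eta_0|\ge\tfrac12\big).$$
With probability at least $1-16\tau/\pi$, both $|\tau\eta_0|\le\frac14$ and $|\zeta'^\top v|\ge\frac34$. Applying (5) to $\zeta'$ and using Fubini's theorem gives
$$A\int\phi\,d\nu\ge pA-16A\tau/\pi\ge pA-1 .$$
Since $\phi\le1$, it remains to prove the pointwise inequality
$$A\phi\le\ln\kappa+2r+2,\qquad r:=\frac{|\zeta^\top z|}{\tau\kappa}. \tag{8}$$
Put $\ell:=1/(2\tau\kappa)$. Then $\phi=\mathbb P(|r+\mathsf C|\ge\ell)$ and $\ln\kappa=A-\ln(2A\ell)\ge0$.

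*Case $\ell\le e^r$.* Since $1+(1+r)^2\le2e^r$, the Cauchy density is at least $e^{-r}/(2\pi)$ on $[-r-1,-r+1]$. Hence
$$1-\phi\ge\min(\ell,1)e^{-r}/\pi\ge\ell e^{-2r}/\pi .$$
The inequality $y\ge1+\ln y$ now gives
$$A(1-\phi)\ge\ln(2A\ell)-2r+1-\ln(2\pi),$$
which implies (8).

*Case $\ell>e^r$.* Here $\ell-r\ge\max(1,\ell/2)$, so $\phi\le\min\{1/2,\,4/(\pi\ell)\}$. If $\ell\ge A$, then $A\phi\le2$ and (8) holds. If $\ell<A$, then
$$A\phi-\ln\kappa\le\ln(2A^2)-A/2\le\ln32-2<2,$$
and (8) holds again. ∎

**Proof of Lem. 2.** Since $w_i$ is non-increasing, summation by parts gives
$$\sum_{i\le k}w_iV_i\le w_1b+\sum_{i\le k}w_i\Big(\frac{ph_i}2+a\Big)+\frac p2\sum_{i=2}^k(i-1)w_i(h_i-h_{i-1}).$$
The derivative of $\ln(A^2e^{-2A})$ is at most $-1$ for $A\ge2$. Therefore
$$h_i-h_{i-1}=2(A_i-A_{i-1})\le2\ln\frac{w_{i-1}}{w_i}\le\frac{2(w_{i-1}-w_i)}{w_i} .$$
The last term of the first display is thus at most $\sum_{i=2}^k(i-1)(w_{i-1}-w_i)\le Q_k$. ∎

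**Proof of Lem. 3.** We have $w_iA_i^2=A_i^4e^{-2A_i}\le1$. Hoeffding's lemma therefore gives
$$\mathbb E_{i-1}\exp\big(w_i(\mathbb E_{i-1}\xi_i-\xi_i)\big)\le e^{w_i/8}.$$
Apply Ville's inequality to the resulting non-negative supermartingale. ∎

### 5.2 Proofs for Identification below the Threshold

**Proof of Cor. 1.** We recall the argument of [9,10]. Give $\theta_*$ independent $\mathcal N(0,\sigma_w^2/\gamma)$ entries. Each regressor is a known function of past observations and exploratory inputs. The posterior columns are therefore Gaussian, with means given by $\hat\theta(t)$ and covariance $\sigma_w^2G(t)^{-1}$.

By martingale convergence, $\hat\theta(t)$ tends to the conditional mean of $\theta_*$ given all the data. Likewise, $m\sigma_w^2\operatorname{tr}G(t)^{-1}$ tends to its total conditional variance. This limit vanishes on $\mathcal E$ by Thm. 1, so $\hat\theta(t)\to\theta_*$ almost surely on $\mathcal E$. Fubini's theorem completes the proof. ∎

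**Proof of Thm. 2.** *Step 1: the instrument.* By (5), $\rho_i$ is at least the infimum of $\int_D\kappa_i(z)^{-1}d\nu_i$ over sets $D$ with $\nu_i(D)\ge p$. Hence $\rho_i>0$.

The function $z/\kappa_i(z)$ is bounded, so $\|\eta\|:=\int|\eta^\top z|/\kappa_i(z)\,d\nu_i$ is a finite seminorm. It satisfies $\|\eta\|\ge\rho_i|\eta^\top v|$, which gives $\Phi_i(\eta)\ge\|\eta\|/2-\ln2$. Thus $\Phi_i$ is invariant along the kernel of the seminorm, and coercive and strictly convex on its orthogonal complement. The least-norm minimiser $\eta_i$ therefore exists. It is measurable, being the limit of the minimisers of $\Phi_i+|\cdot|^2/l$ as $l\to\infty$.

The first-order condition reads
$$\int g_i(z)\frac{z}{\kappa_i(z)}\,d\nu_i=\frac{\rho_i}2v .$$
The noise $W(T_i)$ is centred and independent of $(\mathcal F_{i-1},z_i)$. Consequently,
$$2\,\mathbb E_{i-1}[g_i(z_i)e_i]=\rho_i(\theta_*-\check\theta_{i-1})^\top v .$$
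The error of (3) is therefore $2M_k/D_k$, where
$$M_k:=\sum_{i\le k}\tau_i\big(g_i(z_i)e_i-\mathbb E_{i-1}[g_i(z_i)e_i]\big),\qquad D_k:=\sum_{i\le k}\tau_i\rho_i .$$

*Step 2: the martingale.* Adding sample $l$ increases the minimum of the objective $|\theta|_F^2+\sum_j|y_j-\theta^\top z_j|^2$ by $|e_l|^2$. Evaluating the objective at $\theta_*$ gives
$$\sum_{l\le i}|e_l|^2+|H_i^{1/2}(\check\theta_i-\theta_*)|_F^2=|\theta_*|_F^2+\frac1c\sum_{l\le i}|W(T_l)|^2. \tag{9}$$
Hence $\sum_{l\le i}\mathbb E|e_l|^2\le iR^2$. Since $|g_i|\le1$, summation by parts yields
$$\mathbb E|M_k|^2\le\sum_{i\le k}w_i\,\mathbb E|e_i|^2\le R^2Q_k. \tag{10}$$

*Step 3: the case $J_i>iQ_k$ for some $i\le k$.* Let
$$\bar R^2:=\sup_{i\ge1}\frac1i\sum_{l\le i}\Big(|\theta_*|_F^2+\frac{|W(T_l)|^2}c\Big).$$
The $W(T_l)$ are i.i.d., so the maximal inequality for averages gives $\mathbb P(\bar R^2>3R^2/\delta)\le\delta/3$. By Cauchy–Schwarz and (9),
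$$|(\check\theta_i-\theta_*)^\top v|^2\le i\bar R^2/J_i\le\bar R^2/Q_k .$$

*Step 4: the case $J_i\le iQ_k$ for all $1\le i\le k$.* Taking the infimum over $\zeta$ in Lem. 1 gives
$$2\rho_i/\tau_i\ge ph_i/2+5-\mathbb E_{i-1}\min\{A_i,\ln\kappa_i\}.$$
By Lem. 3, with probability at least $1-\delta/3$, for all $k$,
$$2D_k\ge\frac p2\sum_{i\le k}w_ih_i+\frac{39}8Q_k-\sum_{i\le k}w_i\ln\kappa_i-\ln\frac3\delta. \tag{11}$$
In the present case $\ln J_i\le i+Q_k$. Apply Lem. 2 to (7) with $a=1/2$ and $b=\frac{d-1}2\ln K_k+Q_k/2$. Then (11) gives
$$2D_k\ge\tfrac{23}8Q_k-d\ln(3K_k/\delta).$$
If $q\Lambda(k)\ge\ln(3K_k/\delta)$, it follows from (4) that $D_k\ge Q_k/2$.

*Step 5: conclusion.* On the event (11), every $k$ with $q\Lambda(k)\ge\ln(3K_k/\delta)$ satisfies
$$|\tilde a_k-\theta_*^\top v|\le\max\big\{\bar R/\sqrt{Q_k},\ 4|M_k|/Q_k\big\}. \tag{12}$$
For fixed $k$, (10) gives $|M_k|^2\le3R^2Q_k/\delta$ with probability at least $1-\delta/3$. A union bound and $Q_k\ge2q\Lambda(k)$ prove the error bound.

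Now suppose $\Lambda(\infty)=\infty$, so that $Q_k\to\infty$. Doob's inequality and (10) give
$$\mathbb P\Big(\max_{k:\,Q_k\le2^l}|M_k|>2^{3l/4}\Big)\le R^22^{-l/2}.$$
By Borel–Cantelli, $M_k/Q_k\to0$ almost surely. Also, $\bar R<\infty$ almost surely. On the intersection of $\mathcal E$ with the event (11), the bound (12) holds for all large $k$ and tends to zero. Letting $\delta\to0$ proves strong consistency. ∎

### 5.3 Proofs for Sharpness

The construction keeps the regressors close to a hyperplane that is determined by future randomness. The same mechanism underlies the counterexample in [2] and the common explosive roots studied in [11]. We tune it to match Lem. 1.

**Proof of Thm. 3.** Below, $C$ denotes constants depending only on $d,p$.

*Construction.* Put $\bar h_k:=\min(h_k,2\ln k)$, and define
$$\epsilon_k:=\frac{1-p}{2+2\bar h_k},\quad p_k:=\frac p{1-\epsilon_k},\quad B_k:=\frac{6\sqrt{cd}}{\epsilon_k},\quad 2\ln\omega_k:=\Big(\bar h_k-1-\frac{d-1}p\Big)_+ .$$
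Then $p_k\le1$, the sequences $B_k$ and $\omega_k$ are non-decreasing, and $1\le\omega_k\le k$.

The control is $U(t)=S(t)$, uniform on $[0,1]\times[1,2]^d$. Write $u=(u_0,\bar u,u_d)$ with $\bar u=(u_1,\dots,u_{d-1})$. The state $x=(y,j,s,\mu)$ consists of an output $y\in\mathbb R$, a clock $j\in\mathbb N$, and two vectors $s,\mu\in\mathbb R^{d-1}$ constrained by
$$1\le s_l\le\prod_{k:\,T_k<j}\omega_k,\qquad 0\le\mu_l\le2(1-1/s_l).$$
Initially, $y=0$, $j=1$, $s=(1,\dots,1)$ and $\mu=0$. Let $\mathcal X$ be the set of states whose clock equals some $T_k$.

Denoting the next state by a superscript $+$, we always set $j^+=j+1$ and $y^+=\theta_*^\top\psi(x,u)+W$. A step is *active* if $j=T_k$ for some $k$ and $u_0\le p_k$. At an inactive step, $\psi=0$ and $s,\mu$ are unchanged.

At an active step, let $l$ be the first index minimising $s_l$. Change only that coordinate of $s$ and $\mu$, according to
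$$s_l^+=\omega_ks_l,\qquad \mu_l^+=\mu_l+\Big(1-\frac1{\omega_k}\Big)\frac{u_d}{s_l^+u_l},$$
and set
$$\psi(x,u)=B_k\big(s^+\circ\bar u,\ \ \mu^\top(s^+\circ\bar u)+u_d\big).$$
The state constraints are preserved because
$$0\le\mu_l^+-\mu_l\le\frac2{\omega_k}\Big(\frac1{s_l}-\frac1{s_l^+}\Big). \tag{13}$$
Since $\omega_k\le k\le j$ and $B_k\le C\sqrt c\,(1+\ln j)$, the basis functions are polynomially bounded. The clock of $X(t-1)$ equals $t$, so the visits are exactly the $T_k$.

*Excitation.* Fix $x\in\mathcal X$ and a unit vector $\zeta$. At an active step, $\zeta^\top\psi=B_k\sum_{l=1}^da_lu_l$, where $a_d=\zeta_d$ and $a_l=(\zeta_l+\zeta_d\mu_l)s_l^+$ for $l<d$. Since $|\zeta_l|\le|a_l|+2|a_d|$, some $|a_l|$ is at least $1/(3\sqrt d)$. Conditioning on the other inputs gives
$$\mathbb P\big(|\zeta^\top\psi|<\sqrt c\ \big|\ \text{active}\big)\le6\sqrt{cd}/B_k=\epsilon_k .$$
Thus $|\zeta^\top\psi|^2\ge c$ with probability at least $p_k(1-\epsilon_k)=p$. As $\psi$ does not depend on $y$, this verifies both Def. 1 and Def. 2.

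*Proof of 1.* We have $p_i\le p(1+2\epsilon_i)$ and $2\epsilon_i\bar h_i\le1$. Therefore, for $i\le k$,
$$2p_i\ln\omega_i\le p\Big(h_k-\frac{d-1}p\Big)_+\le(d-1)\Big(\frac{\ln\beta(k)}k-\ln2\Big).$$
After $k$ visits, $2\sum_l\ln s_l$ is a sum of $k$ independent variables in $[0,2\ln k]$, with means $2p_i\ln\omega_i$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, it exceeds its mean by at most $(\ln k)\sqrt{2k\ln(2k^2/\delta)}$ for every $k$.

Because the smallest coordinate is always the one multiplied, induction gives $\max_ls_l\le\omega_k\min_ls_l$. Hence
$$2\ln\max_ls_l\le\ln\beta(k)-k\ln2+o(k).$$
Each of the first $k$ visits has $|Z(T_i)|\le CB_k\max_ls_l$, so
$$1+\frac1c\sum_{i\le k}|Z(T_i)|^2\le\beta(k)\,2^{-k}e^{o(k)} .$$
The $o(k)$ terms depend only on $d,p,\delta$, which proves 1.

*Proof of 2.* The vector $\mu$ increases to a limit $\mu^\infty$. Put $\zeta:=(-\mu^\infty,1)$, so that $|\zeta|\ge1$. At an active visit $T_k$, the update of $\mu$ gives
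$$\zeta^\top Z(T_k)=B_k\Big(\frac{u_d}{\omega_k}-(\mu^\infty-\mu^+)^\top(s^+\circ\bar u)\Big).$$
Summing (13) over all later steps gives $0\le\mu_l^\infty-\mu_l^+\le2/(\omega_ks_l^+)$ for every $l$. Consequently,
$$|\zeta^\top Z(T_k)|^2\le\frac{16d^2B_k^2}{\omega_k^2}\le Cc\,(1+\bar h_k)^2e^{-\bar h_k}\le Cc\Big(h_k^2e^{-h_k}+\frac{(1+2\ln k)^2}{k^2}\Big),$$
where the last step uses $h_k\ge\ln2$. Inactive steps contribute nothing, and summing over $k\le N(t)$ proves 2.

*Proof of 3.* The posterior of $\theta_*$ is Gaussian with precision matrix $I+\sum_{i\le t}Z(i)Z(i)^\top$. By 2, this matrix has an eigenvalue $\lambda\le1+Cc(1+\Lambda(N(t)))$. Projecting onto the corresponding eigenvector shows that every ball of radius $r$ has posterior probability at most $2r\sqrt{\lambda/(2\pi)}\le r\sqrt\lambda$. This proves 3.

If $\Lambda(\infty)<\infty$, Fatou's lemma shows that the set of parameters at which an estimator is consistent has prior measure $O(r)$ for every $r>0$. That set is therefore Lebesgue-null. ∎

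**Remark 3.** For $T_k=k+1$, one may also define $\psi$ at clock value $1$ by the formula used at clock value $2$. The system is then globally excited. Only the bounded regressor $Z(1)$ changes, so all three properties persist for the visits of Def. 1.

**Proof of Cor. 2.** On the event in part 1, there is $a>a_*$ such that $k\ge a\ln T_k/\ln\ln T_k$ for all large $k$. Hence $\ln T_k\le(1+o(1))\,k\ln k/a$, and
$$\ln\lambda_{\max}(G(T_k))\le(b/a+o(1))\,k\ln k .$$
Since $b/a<\ell_*$, we have $K_\infty<\infty$ for the envelope $\beta(k)=2^kk^{\ell_*k}$. Its series diverges, so Thm. 1 applies.

For part 2, choose $\ell\in(\ell_*,b/a)$. Apply Thm. 3 with $\beta(k)=2^kk^{\ell k}$ and $T_k=k+\lceil k^{k/a}\rceil$. Then $\Lambda(\infty)<\infty$ and $N(t)\sim a\ln t/\ln\ln t$. Also $\beta(k)=O(T_k^b)$, which gives $\lambda_{\max}(G(t))=O(t^b)$ almost surely.

Finally, $\omega_1\cdots\omega_k\le k^k\le T_k^a$, so every state satisfies $s_l\le j^a$. For every initial state and input sequence, $|X(t)|$ is therefore at most $|W(t)|$ plus a polynomial in $t+|x_0|$. This is polynomial input-to-state growth in the sense of [1]. ∎

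## 6 Conclusion

Regional excitation does need a growth restriction, and the exact restriction is divergence of the series $\Lambda$. It permits every exponential rate and places the boundary at factorial growth. The same series determines the worst-case size of the smallest Gramian eigenvalue and, under input excitation, the optimal estimation rate.

When the process noise supplies the excitation, our consistency result covers Gaussian noise and almost every parameter. The estimator that works for every parameter needs input excitation, the law of the exploratory input, and a growth envelope. Adapting it to an unknown envelope, and finding the threshold when excitation takes several steps to propagate, are natural next problems.
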